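\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}

\title{Quantum Algorithm for Logarithms and Eigenvalues\\ of Graded Matrices by Integral Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A graded matrix has the form $A=D^{1/2}HD^{1/2}$, where $\|H\|\le1$ and the positive diagonal matrix $D$ may be exponentially ill-conditioned. We assume an oracle for the entries of $D$ and a block-encoding of $H$; sparse access to a positive definite matrix provides both. If $H+H^\dagger\ge 2I/\kappa$, we block-encode $\log A-\log D$ with normalization $O(1+\log\kappa)$, and $f(A)$ with constant normalization for every $f$ that is holomorphic and bounded by $1$ in the right half-plane. Error $\epsilon$ relative to the normalization takes $O(\kappa\log(1/\epsilon))$ queries, whatever $D$ is. If $H$ is Hermitian, with no assumption on its conditioning, one copy of an eigenvector $v$ of $A$ and $O(T)$ queries give its eigenvalue within $v^\dagger Dv/T$ with probability $2/3$. Hence, given its eigenvector, an eigenvalue of a $d$-sparse positive definite matrix with componentwise condition number at most $c$ can be measured to relative error $\epsilon$ with $O(dc/\epsilon)$ queries, however small it is. For small $\epsilon$ we prove matching worst-case lower bounds in the block-encoding model.
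\end{abstract}

\section{Introduction}
The HHL algorithm \cite{HHL} and its successors \cite{CKS,GSLW} apply the inverse of a large matrix to a quantum state, at a cost that grows with the condition number. Integral formulas carry this over to other matrix functions by writing them as combinations of shifted inverses \cite{TOSU,JA}. Zhang and Xiang \cite{ZX} treated the principal logarithm in this way. They start from Wouk's formula \cite{Wouk}
\begin{equation}\label{wouk}
\log A=\int_0^1(A-I)[\tau(A-I)+I]^{-1}d\tau,
\end{equation}
valid when $A$ has no eigenvalue in $(-\infty,0]$, and collect the systems of all quadrature nodes in one block diagonal system. Their analysis assumes $\|A-I\|<1$, and after amplitude amplification their bound is cubic in $1/(1-\|A-I\|)$.

The logarithm is most useful, however, when the eigenvalues are spread over many orders of magnitude. This case is out of reach for algorithms that see only a block-encoding of $A$, such as \cite{GSLW,QEP,WLCL}, because $T$ queries resolve eigenvalues only to about $\|A\|/T$. Classical floating-point algorithms can do much better. Take for instance
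$$
A=\begin{pmatrix}1&\Lambda/2\\ \Lambda/2&\Lambda^2\end{pmatrix}
=\begin{pmatrix}1&\\&\Lambda\end{pmatrix}
\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix}
\begin{pmatrix}1&\\&\Lambda\end{pmatrix},\qquad \Lambda\gg1 .
$$
Its condition number is of order $\Lambda^2$, while that of the middle factor is $3$. Barlow and Demmel \cite{BD} and Demmel and Veseli\'c \cite{DV} showed that the middle factor alone governs the relative accuracy to which the eigenvalues are determined and can be computed. The example also shows why this is not a simple rescaling. The factorization is not a similarity, and the off-diagonal part is unbounded. Nor can the large row be dropped, since the small eigenvalue tends to $3/4$ and not to $1$.

In this work we prove a quantum counterpart of that theory. Let $A=D^{1/2}HD^{1/2}$, with oracle access to the positive diagonal matrix $D$ and a block-encoding of $H$.
\begin{enumerate}
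\item If $H+H^\dagger\ge2I/\kappa$, we block-encode $(\log A-\log D)/(1+\ln\kappa)$ with constant normalization and error $\epsilon$ in $O(\kappa\log(1/\epsilon))$ queries. The same holds for $f(A)$ whenever $f$ is holomorphic and bounded by $1$ in the right half-plane (Theorem \ref{main-f}). The matrix need not be normal.
\item If $H$ is Hermitian, one copy of an eigenvector $v$ of $A$ and $O(T)$ queries give its eigenvalue within $v^\dagger Dv/T$ with probability $2/3$ (Theorem \ref{main-e}). To first order, this is the largest change in a simple eigenvalue when $H$ is perturbed by $1/T$. Given the corresponding vectors, we thus obtain relative accuracy for eigenvalues of sparse positive definite matrices and singular values of column-scaled matrices. The cost is linear in the condition number of the individual value (Corollaries \ref{cor-pd} and \ref{cor-svd}).
\end{enumerate}
These query counts do not depend on $D$. Apart from evaluating $f$, the gates per query are polynomial in the number of qubits and the bit lengths involved. So matrices with exponentially large condition number are handled in polynomial time when $\kappa$ or $T$ is polynomial. In the block-encoding model the query counts are optimal in the worst case, for small $\epsilon$ (Theorem \ref{lower}).

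The method has three ingredients. First, the scalar node $\tau$ in (\ref{wouk}) becomes a diagonal matrix, and each row gets its own quadrature weights, concentrated at its own scale. This removes the dependence on $D$. Second, mean-square resolvent estimates let us put the weights inside the linear system, which saves a factor $\kappa$. Third, eigenvalues are found by measuring the register that holds the quadrature node.

The closest earlier work is that of Tong et al.\ \cite{TAWL}, who precondition the shifted systems of $A_0+A_1$ by a fast inverse of $A_0$. Their cost is independent of $\|A_0\|$ but grows with $\|A_1\|$, which is unbounded in the example above. Multilevel preconditioners have been used for elliptic linear systems in \cite{Bag,DP}. Our way of scaling the border of the linear system is a variant of the block preconditioning of Low and Su \cite{LS} and of its two-sided form due to Dalzell and Su \cite{DS}. Costs that depend on the input state also occur in the theory of transducers \cite{BJY}, and Low \cite{Low} applies them to Hamiltonians given by separate oracles for several energy scales. We know of no earlier quantum algorithm with the guarantees above.

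We now fix notation. All norms are $2$-norms, and $\re H=(H+H^\dagger)/2$. A unitary $U$ block-encodes $Z$ with normalization $\alpha$ and error $\epsilon$ if $\|Z-\alpha(\langle0|\otimes I)U(|0\rangle\otimes I)\|\le\epsilon$. Eigenvectors and singular vectors have unit norm, and error parameters lie in $(0,1/2)$.

\begin{definition}\label{def}
Let $N=2^n$ and $s\ge1$. A graded matrix is $A=D^{1/2}HD^{1/2}\in\mathbb C^{N\times N}$, where $\|H\|\le1$ and $D=\diag(D_1,\dots,D_N)$ has $O(s)$-bit entries in $[2^{-s},2^s]$. It is given by unitaries $O_D$ and $U_H$ with
$$
O_D|k,y\rangle=|k,y\oplus D_k\rangle,\qquad(\langle0^a|\otimes I)U_H(|0^a\rangle\otimes I)=H .
$$
A query is a use of $O_D$, $U_H$ or $U_H^\dagger$, possibly controlled. We call $A$ $\kappa$-accretive if $R:=\re H\ge I/\kappa$ for a known $\kappa\ge1$, and then write $\ell=1+\ln\kappa$.
\end{definition}

A $\kappa$-accretive matrix has $\re A\ge 2^{-s}I/\kappa$, so its spectrum lies in the open right half-plane. The definition covers the following cases.

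\emph{Sparse matrices.} Let $A$ have at most $d$ nonzero entries in each row and column, with oracles for their values and for their positions in rows and in columns. Suppose its diagonal part $\Delta$ is positive and $A'=\Delta^{-1/2}A\Delta^{-1/2}$ has entries of modulus at most $1$. This holds for every positive definite $A$. Take $D=d\Delta$ and $H=A'/d$. Then $U_H$ costs $O(1)$ sparse queries, up to rounding \cite[Lemma 48]{GSLW}, and $\kappa=d/\lambda_{\min}(\re A')$ is admissible if $\re A'>0$. The setting of \cite{ZX} corresponds to the scalar choice $D=2dI$, with $\kappa=2d/(1-\|A-I\|)$.

\emph{Elliptic operators.} On a periodic grid of fixed dimension, let $G$ stack the identity and the forward difference quotients. Let $A=G^\dagger\mathsf aG$, where $\mathsf a$ is a block-encoded coefficient field with $\|\mathsf a\|\le1$ and $\re\mathsf a\ge 2I/\kappa$. In the Fourier basis, choose a diagonal $D$ with $G^\dagger G\le D\le2G^\dagger G$. Then $H=(GD^{-1/2})^\dagger\mathsf a\,(GD^{-1/2})$ costs one use of $\mathsf a$, and $A$ is $\kappa$-accretive for every mesh size.

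We use the following known results.

\begin{theorem}[\cite{GSLW}]\label{tools}
Each construction below adds, per use of the given unitary, a number of gates linear in the number of qubits.
\begin{enumerate}
\item[(i)] If $\bA$ is block-encoded exactly with normalization $\alpha\ge1$ and $\|\bA^{-1}\|\le K$, where $K\ge2$, then $O(\alpha K\log(1/\epsilon))$ uses give a block within $\epsilon$ of $\bA^{-1}/(2\alpha K)$.
\item[(ii)] If a block of a unitary is within $\epsilon$ of $W/\alpha$, where $W$ is an isometry and $\alpha\ge1$ is known, then $O(\alpha)$ uses give a block within $O(\alpha\epsilon)$ of $W$.
\item[(iii)] If a Hermitian $Z$ with no eigenvalue in $(-g,g)$ is block-encoded with constant normalization and error $\epsilon'$, then $q=O(g^{-1}\log(1/\epsilon))$ uses give a block within $\epsilon+O(q\sqrt{\epsilon'})$ of $\operatorname{sign}Z$.
\end{enumerate}
\end{theorem}

Section 2 derives and discretizes the integral formulas, and Section 3 describes the algorithm. Sections 4 and 5 bound its error and its success probability. Section 6 analyzes the linear system and gives the total complexity. Section 7 proves the lower bounds, and Section 8 concludes.

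\section{Approximation by integral formula}
Throughout this section $A$ is $\kappa$-accretive. For $\re z\ge0$ define
\begin{equation}\label{TBV}
\Theta(z)=D(D+z)^{-1},\quad B(z)=\Theta(z)(H-I)+I,\quad V(z)=D^{1/2}(D+z)^{-1}.
\end{equation}
Both $\Theta(z)$ and $I-\Theta(z)$ are diagonal contractions.

\begin{lemma}\label{pointwise}
For $\re z\ge0$, the matrix $B(z)$ is invertible, and
$$
\|B(z)^{-1}\|\le2\kappa,\qquad\|R^{1/2}B(z)^{-1}\|\le2\sqrt\kappa,\qquad B(z)^{-1}V(z)=D^{1/2}(A+z)^{-1}.
$$
\end{lemma}
\begin{proof}
Since $\Theta^{-1}=I+zD^{-1}$, we have $B=\Theta(H+zD^{-1})$. Thus $x=By$ means $Hy-x=zD^{-1}(x-y)$, and hence $\re\langle x-y,Hy-x\rangle\ge0$. Expanding this gives
$$
\kappa^{-1}\|y\|^2\le\langle y,Ry\rangle\le\re\langle x,(H+I)y\rangle-\|x\|^2\le2\|x\|\|y\| .
$$
Therefore $\|y\|\le2\kappa\|x\|$ and $\langle y,Ry\rangle\le4\kappa\|x\|^2$. Finally, $V(z)(A+z)=\Theta(H+zD^{-1})D^{1/2}=B(z)D^{1/2}$.
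\end{proof}

We use two contours, each with a measure:
$$
\Gamma_1:\ z=t,\ t\ge0,\ \text{measure }dt;\qquad
\Gamma_2:\ z=-\ii t,\ t\in\mathbb R,\ \text{measure }dt/\pi .
$$
For either contour let $\cL=L^2(\Gamma;\mathbb C^N)$. The matrices $H$, $R$, $\Theta$ and $B$ act on $\cL$ pointwise, and $V:\mathbb C^N\to\cL$ sends $b$ to the function $V(z)b$. The $k$-th diagonal entry $\varphi_k=D_k^{1/2}/(D_k+z)$ of $V(z)$ has unit $L^2$ norm on both contours. So $V$ is an isometry for every $D$.

\begin{theorem}\label{logformula}
On $\Gamma_1$ we have
\begin{equation}\label{gradedwouk}
\log A-\log D=V^\dagger(H-I)[\Theta(H-I)+I]^{-1}V .
\end{equation}
Moreover,
$$
\|B^{-1}V\|\le\sqrt{\pi\kappa/2},\qquad\|V^\dagger(H-I)B^{-1}\|\le\sqrt{2\pi\kappa},\qquad\|\log A-\log D\|\le\pi\ell .
$$
\end{theorem}
\begin{proof}
The substitution $\tau=1/(1+t)$ turns (\ref{wouk}) into
\begin{equation}\label{stieltjes}
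\log A=\int_0^\infty\left[(1+t)^{-1}I-(A+t)^{-1}\right]dt .
\end{equation}
Subtract the same identity for $D$. The integrand becomes $(D+t)^{-1}(A-D)(A+t)^{-1}=V(t)(H-I)D^{1/2}(A+t)^{-1}$, and Lemma \ref{pointwise} gives (\ref{gradedwouk}).

For $b\in\mathbb C^N$ and $r\ge0$, put $y(r)=D^{1/2}e^{-rA}b$. Then
$$
-\frac{d}{dr}\|e^{-rA}b\|^2=2\langle y,Ry\rangle\ge\frac2\kappa\|y\|^2,
\qquad\text{so}\qquad\int_0^\infty\|y\|^2dr\le\frac\kappa2\|b\|^2 .
$$
The Laplace transform of $y$ is $D^{1/2}(A+t)^{-1}b=(B^{-1}Vb)(t)$. By Hilbert's integral inequality \cite[Chapter IX]{HLP}, the Laplace transform has norm $\sqrt\pi$ on $L^2(0,\infty)$. This proves the first bound.

Let $B_*=\Theta(H^\dagger-I)+I$, which belongs to the $\kappa$-accretive matrix $A^\dagger$. Since $\Theta$ is real on $\Gamma_1$, we have $(H-I)B^{-1}=(B_*^{-1})^\dagger(H-I)$. The second bound follows from the first one for $A^\dagger$ and from $\|H-I\|\le2$.

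For $0\le r\le1$, the matrix $A_r=(1-r)D+rA$ is $\kappa_r$-accretive with $\kappa_r=\min\{\kappa,1/(1-r)\}$. Differentiating (\ref{stieltjes}) gives
$$
\frac d{dr}\log A_r=\int_0^\infty(A_r+t)^{-1}D^{1/2}(H-I)D^{1/2}(A_r+t)^{-1}dt .
$$
By the Cauchy--Schwarz inequality and the first bound for $A_r$ and $A_r^\dagger$, this has norm at most $\pi\kappa_r$. Since $\int_0^1\kappa_r\,dr=\ell$, the last bound follows.
\end{proof}

For $D=I$, formula (\ref{gradedwouk}) is Wouk's formula. The next statement is the classical Poisson formula for accretive operators (see \cite{SNF}), written in the scaled variables (\ref{TBV}).

\begin{theorem}\label{poisson}
On $\Gamma_2$, the map $W=R^{1/2}B^{-1}V$ is an isometry, and so $\|B^{-1}V\|\le\sqrt\kappa$. Let $f$ be bounded and holomorphic on a neighborhood of the closed right half-plane, and let $F$ be multiplication by $f(\ii t)$ on $\cL$. Then
$$
f(A)=W^\dagger FW,\qquad\text{and in particular}\qquad\|f(A)\|\le\sup_t|f(\ii t)| .
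$$
\end{theorem}
\begin{proof}
Assume first that $f(z)=O(1/|z|)$. Closing the contour to the right, we get
$$
\frac1{2\pi}\int_{\mathbb R}f(\ii t)(A-\ii t)^{-1}dt=f(A),\qquad
\frac1{2\pi}\int_{\mathbb R}f(\ii t)(A^\dagger+\ii t)^{-1}dt=0 .
$$
By Lemma \ref{pointwise}, the value of $W$ at $t$ is $W(t)=R^{1/2}D^{1/2}(A-\ii t)^{-1}$. Hence $(A-\ii t)^{-1}+(A^\dagger+\ii t)^{-1}=2W(t)^\dagger W(t)$, and adding the two integrals gives the formula. For bounded $f$, apply it to $f(z)/(1+rz)$ and let $r\downarrow0$. Dominated convergence applies because $\|W(t)\|^2=O(t^{-2})$. The case $f=1$ gives $W^\dagger W=I$.
\end{proof}

Only the logarithm of the number of nodes will affect the cost, so a simple quadrature rule suffices. Let $m$ be even, $M=2^m$ and $h=M^{-1/2}$. Take the nodes $t_j=jh$, with $0\le j<M$ on $\Gamma_1$ and $-M/2\le j<M/2$ on $\Gamma_2$. Let $\cL_M\subset\cL$ consist of the functions that are constant on each cell $[t_j,t_j+h)$ and vanish outside the cells. Writing $|j\rangle$ for the normalized indicator of the $j$-th cell, we identify $\cL_M$ with $\mathbb C^M\otimes\mathbb C^N$.

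Define $\tilde\Theta$, $\tilde B$ and $\tilde F$ by freezing $\Theta$, $B$ and $F$ at $t_j$ on the $j$-th cell and leaving them unchanged outside the cells. Let $\tilde\varphi_k$ be the unit step function whose phase on the $j$-th cell is that of $\varphi_k(t_j)$, and whose norms on the cells are proportional to those of $\varphi_k$. Then $\tilde V|k\rangle=|\tilde\varphi_k\rangle|k\rangle$ defines an isometry into $\cL_M$.

\begin{lemma}\label{quadrature}
We have $\|B-\tilde B\|\le2^{s+1}h$, $\|V-\tilde V\|\le7\sqrt{8^sh}$ and $\|F-\tilde F\|\le h\sup_t|f'(\ii t)|$.
\end{lemma}
\begin{proof}
The first bound follows from $\|\Theta'(z)\|\le2^s$, and the third is immediate. For the second, let $\varphi_k^0$ equal $\varphi_k(t_j)$ on the $j$-th cell and vanish elsewhere. The cells have total length $1/h$ and cover the part of the contour with $|t|<1/(2h)$. From $|\varphi_k'|^2\le8^s$ and $|\varphi_k|^2\le2^s/t^2$ we obtain
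$$
e_k^2:=\|\varphi_k-\varphi_k^0\|^2\le8^sh+4\cdot2^sh\le5\cdot8^sh .
$$
Rescale $\varphi_k^0$ on each cell to have the same norm there as $\varphi_k$. By the reverse triangle inequality this moves it by at most $e_k$. The result has norm in $[1-e_k,1]$, so normalizing moves it by at most $e_k$ again. Thus $\|V-\tilde V\|=\max_k\|\varphi_k-\tilde\varphi_k\|\le3\max_ke_k$.
\end{proof}

\section{Quantum algorithm}
One algorithm performs three tasks. In each of them the target is written as $Z=Y\cB^{-1}X$.

\medskip\noindent
\textbf{Task L (logarithm).} Here $A$ is $\kappa$-accretive. On $\Gamma_1$ take
$$
\cB=B,\qquad X=V,\qquad Y=V^\dagger(H-I)/\ell .
$$
By Theorem \ref{logformula}, $Z=(\log A-\log D)/\ell$.

\medskip\noindent
\textbf{Task F (bounded function).} Here $A$ is $\kappa$-accretive, and $f$ is holomorphic with $|f|\le1$ on $\re z>0$. Let $F$ be multiplication by $f(\xi+\ii t)$ for a small $\xi>0$. On $\Gamma_2$ take
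$$
\cB=\begin{pmatrix}B&0\\-FR&B^\dagger\end{pmatrix},\qquad
X=\begin{pmatrix}V\\0\end{pmatrix},\qquad Y=\begin{pmatrix}0&V^\dagger\end{pmatrix}.
$$
By Theorem \ref{poisson}, $Z=W^\dagger FW=f(A+\xi)$.

\medskip\noindent
\textbf{Task E (eigenvalue).} Here $H$ is Hermitian, and may be indefinite or singular. For a parameter $0<\gamma\le1$ form
$$
\hat A=\ii A+\gamma D=(2D)^{1/2}\,\frac{\ii H+\gamma I}{2}\,(2D)^{1/2}.
$$
This graded matrix has $R=I/\kappa$ with $\kappa=2/\gamma$, and each of its oracles costs $O(1)$ queries. In this task $B$, $V$, $W$ and $\kappa$ refer to $\hat A$. On $\Gamma_2$ take
$$
\cB=B,\qquad X=V,\qquad Y=\kappa^{-1/2}I .
$$
Then $Z=W$ is an isometry from $\mathbb C^N$ to $\cL$.

\medskip
The algorithm is as follows.

\medskip\noindent
\textbf{Step 1.} Form the bordered operator $\bA$, whose inverse can be checked by multiplication:
\begin{equation}\label{border}
\bA=\begin{pmatrix}\kappa^{-1}I&0&0\\-\kappa^{-1/2}X&\cB&0\\0&-\kappa^{-1/2}Y&\kappa^{-1}I\end{pmatrix},\quad
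\bA^{-1}=\begin{pmatrix}\kappa I&0&0\\\sqrt\kappa\,\cB^{-1}X&\cB^{-1}&0\\\kappa Z&\sqrt\kappa\,Y\cB^{-1}&\kappa I\end{pmatrix}.
\end{equation}
For $\boldsymbol b=(b,0,0)$, the solution of $\bA\boldsymbol x=\boldsymbol b$ has last component $\kappa Zb$.

\medskip\noindent
\textbf{Step 2.} Replace $B,F,V$ by $\tilde B,\tilde F,\tilde V$ to get an operator $\tilde\bA$. The subspace obtained by replacing each copy of $\cL$ by $\cL_M$ is invariant under $\tilde\bA$. Let $\bA_M$ be the restriction, a matrix of order $O(MN)$. Block-encode it with an absolute constant normalization $\alpha_0$ (Lemma \ref{oracle}).

\medskip\noindent
\textbf{Step 3.} Invert $\bA_M$ by Theorem \ref{tools}(i) with $K=18\kappa$.

\medskip\noindent
\textbf{Step 4.} Select the lower left block of the result, and denote it by $\tilde Z/\alpha_1$, where $\alpha_1=36\alpha_0$. This completes Tasks L and F.

\medskip\noindent
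\textbf{Step 5.} In Task E, remove the factor $\alpha_1$ by Theorem \ref{tools}(ii) and apply the circuit to the input state. Measure the node register $|j\rangle$ and output $\tilde\lambda=t_j$.

\section{Error estimates}
We use the bound $\|\bA^{-1}\|\le9\kappa$ of Lemma \ref{condition}, whose proof depends only on Section 2.

\begin{theorem}\label{error}
In each task we have $\|\bA_M^{-1}\|\le18\kappa$ and $\|\tilde Z-Z\|\le\epsilon/2$, provided that $m$ is at least a suitable constant times $s+\log(\kappa/\epsilon)$ and Step 3 has error $\epsilon/(4\alpha_1)$. In Task F we choose $\xi$ to be the largest power of two not exceeding $2^{-s}\epsilon/(4\kappa)$, and then also $\|\tilde Z-f(A)\|\le\epsilon$.
\end{theorem}
\begin{proof}
In Task F, Cauchy's estimate gives $|f'(z)|\le1/\re z$, so $\|F-\tilde F\|\le h/\xi$. By Lemma \ref{quadrature}, the choice of $m$ therefore ensures $\|\bA-\tilde\bA\|\le\eta:=\epsilon/(648\kappa)$ in all three tasks. As $9\kappa\eta\le1/2$, the Neumann series yields
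$$
\|\tilde\bA^{-1}\|\le18\kappa,\qquad\|\tilde\bA^{-1}-\bA^{-1}\|\le162\kappa^2\eta=\kappa\epsilon/4 .
$$
The invariant subspace of Step 2 is finite-dimensional, so $\bA_M^{-1}$ is the restriction of $\tilde\bA^{-1}$ to it. It also contains the first summand $\mathbb C^N$. Hence the lower left block of $\bA_M^{-1}/\kappa$ is within $\epsilon/4$ of $Z$. Step 3 adds at most $\epsilon/4$.

For Task F, let $\rho=2^{-s}/(2\kappa)$, so that $\re(A-\rho)>0$. The function $g(z)=f(z+\rho+\xi)-f(z+\rho)$ is bounded by $\xi/\rho\le\epsilon/2$ on $\re z\ge0$. The norm bound in Theorem \ref{poisson} applies to every matrix with positive definite real part, by taking $D$ scalar. So $\|f(A+\xi)-f(A)\|=\|g(A-\rho)\|\le\epsilon/2$.
\end{proof}

In Task E, measuring $t$ in the ideal state $Wb$, for a unit vector $b$, gives a random number with density
$$
p_b(t)=\frac\gamma\pi\left\|D^{1/2}\big(\ii(A-t)+\gamma D\big)^{-1}b\right\|^2 .
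$$
The damping $\gamma D$ may have a very large norm. Nevertheless, each spectral line of $A$ acquires only a width of order $\gamma\,v^\dagger Dv$.

\begin{lemma}\label{line}
If $t\in\mathbb R$ is not an eigenvalue of $A$, then $p_b(t)\le\frac\gamma\pi\|D^{1/2}(A-t)^{-1}b\|^2$. In particular, if $Av=\lambda v$ and $r>0$, then
$$
\int_{|t-\lambda|>r}p_v(t)\,dt\le\frac{2\gamma\,v^\dagger Dv}{\pi r}.
$$
\end{lemma}
\begin{proof}
Let $(\ii(A-t)+\gamma D)x=b$ and $\ii(A-t)y=b$. Then $\ii(A-t)(x-y)=-\gamma Dx$. The inner product of the left side with $x-y$ is purely imaginary, so $\re\langle x-y,Dx\rangle=0$. By the Cauchy--Schwarz inequality, $\|D^{1/2}x\|\le\|D^{1/2}y\|$, which is the first claim. For $b=v$ it reads $p_v(t)\le\gamma\,v^\dagger Dv/(\pi(t-\lambda)^2)$, and we integrate.
\end{proof}

\section{Success probability}
We first consider the measurement in Step 5.

\begin{theorem}\label{success}
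Let $0<u,\delta<1/2$. Run Task E with $\gamma=u\delta/4$, with $h\le2^{-s}u/2$, and with $\epsilon$ in Theorem \ref{error} a sufficiently small constant times $\delta$.
\begin{enumerate}
\item[(a)] If the input $v$ satisfies $Av=\lambda v$, then $|\tilde\lambda-\lambda|\le u\,v^\dagger Dv$ with probability at least $1-\delta$.
\item[(b)] Suppose $H\ge I/c$ with $c>0$, and let the input be any unit vector $b$. Let $S$ be a set of eigenvalues of $A$, with spectral projector $P_S$. With probability at least $\|P_Sb\|^2-2\sqrt\delta$, there is $\lambda\in S$ with $|\tilde\lambda-\lambda|\le uc\lambda$.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $\|\tilde Z-W\|\le\epsilon/2$, the singular values of $\tilde Z$ are within $\epsilon/2$ of $1$. Its polar factor is thus an isometry into $\cL_M$ within $\epsilon/2$ of $\tilde Z$. By Theorem \ref{tools}(ii), Step 5 applies a block within $O(\epsilon)$ of $W$. So every set of cells is observed with probability at least its $p_b$-measure minus $\delta/2$.

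(a) Take $r=u\,v^\dagger Dv/2$, which is at least $h$. By Lemma \ref{line}, the interval $|t-\lambda|\le r$ has measure at least $1-\delta/\pi$. Its part outside the cells has measure at most $\epsilon^2$, since $Wv$ is within $\epsilon$ of $\cL_M$, and we may assume $\epsilon^2\le\delta/10$. Every cell that meets the interval has $|t_j-\lambda|\le2r$. The failure probability is therefore at most $\delta/\pi+\delta/10+\delta/2<\delta$.

(b) Now $D\le cA$. Let $y=\sum_k\beta_kv_k$ be a unit vector in the range of $P_S$, expanded in orthonormal eigenvectors. Lemma \ref{line} gives
$$
p_y(t)\le\frac{\gamma c}\pi\sum_k|\beta_k|^2\frac{\lambda_k}{(\lambda_k-t)^2}.
$$
Let $\chi$ be the indicator of the union of the intervals $|t-\lambda|\le uc\lambda/2$ over $\lambda\in S$. Integrating over the complement shows $\|(I-\chi)WP_S\|^2\le\delta/\pi$. Hence
$$
\|P_Sb\|=\|P_SW^\dagger Wb\|\le\|\chi Wb\|+\sqrt{\delta/\pi},
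$$
and $\|\chi Wb\|^2\ge\|P_Sb\|^2-2\sqrt{\delta/\pi}$. Since $c\lambda\ge2^{-s}$, we have $h\le uc\lambda/2$. We conclude as in (a), using $2\sqrt{\delta/\pi}+\delta/10+\delta/2\le2\sqrt\delta$.
\end{proof}

Next we consider the state $|f\rangle=\log(A)|b\rangle/\|\log(A)|b\rangle\|$ studied in \cite{ZX}.

\begin{lemma}\label{state}
Let $A$ be $\kappa$-accretive. Suppose bounds $\beta\ge\|\log D\|$ and $0<\nu\le\|\log(A)|b\rangle\|$ are known, and put $r=1+(\beta+\ell)/\nu$. One run of Task L with error $\epsilon/(4r)$, together with $O(1)$ further queries, maps $|b\rangle$ to a state within $\epsilon$ of $|f\rangle$. Success is flagged and has probability $\Omega(r^{-2})$.
\end{lemma}
\begin{proof}
A rotation controlled by $D_k$ block-encodes $\log D$ with normalization $\beta$. A linear combination of unitaries then gives $\log D+\ell\tilde Z$ with normalization $\beta+\alpha_1\ell$. This matrix is within $\epsilon\nu/4$ of $\log A$, so the success amplitude is at least $\nu/(2\beta+2\alpha_1\ell)$. The error bound follows from $\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|/\|x\|$.
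\end{proof}

\section{Linear solver for $\bA\boldsymbol x=\boldsymbol b$}
It remains to bound $\bA^{-1}$, to construct the block-encoding of Step 2, and to add up the costs.

\subsection{The condition number of $\bA$}
Clearly $\|\bA\|=O(1)$. For the inverse, the pointwise bounds of Lemma \ref{pointwise} alone would give $O(\kappa^2)$. The mean-square bounds of Theorems \ref{logformula} and \ref{poisson} make it linear.

\begin{lemma}\label{condition}
In each task, $\|\bA^{-1}\|\le9\kappa$.
\end{lemma}
\begin{proof}
We claim that
\begin{equation}\label{four}
\|\cB^{-1}\|\le6\kappa,\qquad\|\cB^{-1}X\|\le3\sqrt\kappa,\qquad\|Y\cB^{-1}\|\le3\sqrt\kappa,\qquad\|Z\|\le4 .
\end{equation}
For Task L this follows from Lemma \ref{pointwise} and Theorem \ref{logformula}. For Task E it follows from Lemma \ref{pointwise} and Theorem \ref{poisson}. For Task F put $Q=R^{1/2}B^{-1}$, so that $\|Q\|\le2\sqrt\kappa$ and $W=QV$. Since $F$ commutes with $R$,
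$$
\cB^{-1}=\begin{pmatrix}B^{-1}&0\\Q^\dagger FQ&(B^{-1})^\dagger\end{pmatrix},\quad
\cB^{-1}X=\begin{pmatrix}B^{-1}V\\Q^\dagger FW\end{pmatrix},\quad
Y\cB^{-1}=\begin{pmatrix}W^\dagger FQ&(B^{-1}V)^\dagger\end{pmatrix}.
$$
These have norms at most $6\kappa$, $\sqrt{5\kappa}$ and $\sqrt{5\kappa}$, and $\|Z\|\le1$. This proves (\ref{four}). Summing the squared norms of the blocks in (\ref{border}) gives $\|\bA^{-1}\|^2\le(1+9+36+16+9+1)\kappa^2<81\kappa^2$.
\end{proof}

\subsection{The oracle for $\bA_M$}
\begin{lemma}\label{oracle}
With $m$ as in Theorem \ref{error}, the matrix $\bA_M$ has a block-encoding with an absolute constant normalization $\alpha_0$ that uses $O(1)$ queries. This unitary can be implemented within $2^{-p}$ using $\operatorname{poly}(n,a,m,p)$ further gates. Task F also uses $O(1)$ evaluations of $f$, at $O(m)$-bit points and to $O(p)$ bits.
\end{lemma}
\begin{proof}
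We label the at most four summands by two qubits, identify $\mathbb C^N$ with $|0^m\rangle\otimes\mathbb C^N$, and extend $\bA_M$ by the identity on unused basis states. Note that $\tilde B=\tilde\Theta H+(I-\tilde\Theta)$ and $R=(H+H^\dagger)/2$. Thus every block of $\bA_M$ is a sum of at most two terms. Each term is a scalar of modulus at most $1$ times a product of at most two of
$$
H,\qquad\tilde\Theta,\qquad I-\tilde\Theta,\qquad\tilde F,\qquad\tilde V
$$
and their adjoints. By the rules for sums and products of block-encodings \cite{GSLW}, it suffices to encode these five contractions with normalization $1$.

The first is given. The next three are diagonal in the basis $|j\rangle|k\rangle$. We compute the entry, using $O_D$ or an evaluation of $f$, rotate an ancilla qubit, and uncompute.

For $\tilde V$ we read $D_k$ and prepare $|\tilde\varphi_k\rangle$. The integral of $|\varphi_k|^2$ over any interval is explicit, with primitive $t/(D_k+t)$ on $\Gamma_1$ and $\pi^{-1}\arctan(t/D_k)$ on $\Gamma_2$. So the moduli are prepared by $m$ controlled rotations \cite{GR}. We then apply the phases and uncompute $D_k$. Every cell has mass at least $2^{-O(m)}$, so arithmetic with $O(m+p)$ bits suffices.
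\end{proof}

\subsection{Total complexity}
\begin{theorem}\label{main-f}
Let $A=D^{1/2}HD^{1/2}$ be a $\kappa$-accretive graded matrix, and let $\ell=1+\ln\kappa$.
\begin{enumerate}
\item[(a)] The matrix $\log A-\log D$ can be block-encoded with normalization $O(\ell)$ and error $\epsilon$ using $O(\kappa\log(\ell/\epsilon))$ queries.
\item[(b)] If $f$ is holomorphic and $|f|\le1$ on $\re z>0$, then $f(A)$ can be block-encoded with normalization $O(1)$ and error $\epsilon$ using $O(\kappa\log(1/\epsilon))$ queries.
\item[(c)] With the known bounds and the number $r$ of Lemma \ref{state}, the normalized state $\log(A)|b\rangle$ can be prepared within $\epsilon$, with probability $2/3$, using $O(\kappa r\log(r/\epsilon))$ queries and $O(r)$ uses of a unitary preparing $|b\rangle$ and of its inverse.
\end{enumerate}
The implied constants are absolute. Each query is accompanied by $\operatorname{poly}(n,a,s,\log(\kappa/\epsilon))$ gates, with $\epsilon/r$ in place of $\epsilon$ in (c), and by $O(1)$ evaluations of $f$ in (b).
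\end{theorem}
\begin{proof}
By Theorems \ref{tools}(i) and \ref{error}, error $\epsilon$ in the target takes $O(\kappa\log(1/\epsilon))$ uses of the unitary of Lemma \ref{oracle}. Rounding errors add over these uses, so $p=O(\log(\kappa/\epsilon))$ suffices after halving $\epsilon$. This gives (b), and (a) follows with $\epsilon/\ell$ in place of $\epsilon$. Part (c) follows from Lemma \ref{state} and $O(r)$ rounds of amplitude amplification \cite{BHMT}.
\end{proof}

In the setting of \cite{ZX}, part (c) is linear in $1/(1-\|A-I\|)$ up to logarithms. Part (b) includes $e^{-tA}$ for all $t\ge0$. For the elliptic operators of Section 1, its query count depends neither on the time nor on the mesh size.

\begin{theorem}\label{main-e}
Let $A=D^{1/2}HD^{1/2}$ be a graded matrix with $H$ Hermitian, and let $0<u,\delta<1/2$. There is a circuit with
$$
O\left(\frac1{u\delta}\log\frac1\delta\right)
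$$
queries which, given one copy of any eigenvector $v$ of $A$, returns its eigenvalue within $u\,v^\dagger Dv$ with probability at least $1-\delta$. For positive definite $H$ and arbitrary input states it satisfies Theorem \ref{success}(b). Each query is accompanied by $\operatorname{poly}(n,a,s,\log\frac1{u\delta})$ gates.
\end{theorem}
\begin{proof}
Apply Theorem \ref{success}, where $\kappa=8/(u\delta)$ and $\epsilon=\Theta(\delta)$. Steps 1--4 are counted as in the proof of Theorem \ref{main-f}, and Step 5 repeats them $O(1)$ times.
\end{proof}

The circuit needs no prior estimate of $\lambda$ or of $v^\dagger Dv$. For a simple eigenvalue $\lambda>0$, the condition number under relative perturbations of the entries of $A$ is
$$
\operatorname{cond}(\lambda)=\frac1\lambda\sum_{j,k}|v_j||A_{jk}||v_k| .
$$
We use the same expression for any eigenpair.

\begin{corollary}\label{cor-pd}
Let $A$ be a $d$-sparse positive definite matrix given by sparse oracles. Let $c$ be a known bound on $\operatorname{cond}(\lambda)$ for an eigenpair $(\lambda,v)$. From one copy of $v$, the eigenvalue can be found to relative error $\epsilon$, with probability $2/3$, using $O(dc/\epsilon)$ sparse queries.
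\end{corollary}
\begin{proof}
With $D=d\Delta$ as in Section 1, we have $v^\dagger Dv=d\sum_kA_{kk}|v_k|^2\le dc\lambda$. Take $u=\epsilon/(dc)$ and $\delta=1/4$ in Theorem \ref{main-e}.
\end{proof}

Since the size of $D$ costs no queries, we may also introduce very large rows on purpose. This gives singular values without squaring their condition number.

\begin{corollary}\label{cor-svd}
Let $G=CD$, where the square matrix $C$ is block-encoded exactly with normalization $1$ and $D$ is as in Definition \ref{def}. Let $v$ be a right singular vector of $G$ whose singular value satisfies $\|Dv\|\le c\sigma$ for a known $c\ge1$; any $c\ge\|C^{-1}\|$ will do. From one copy of $v$, the value $\sigma$ can be found to relative error $\epsilon$, with probability $2/3$, using $O(c/\epsilon)$ queries.
\end{corollary}
\begin{proof}
Let $\Lambda$ be the least power of two above $10c2^s/\epsilon$, and put
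$$
H=\frac12\begin{pmatrix}0&C^\dagger\\C&-I/c\end{pmatrix},\quad
D'=\begin{pmatrix}D^2&0\\0&\Lambda^2I\end{pmatrix},\quad
D'^{1/2}HD'^{1/2}=\frac12\begin{pmatrix}0&\Lambda G^\dagger\\\Lambda G&-\Lambda^2I/c\end{pmatrix}.
$$
Write $Gv=\sigma w$, and let $\tau\in(0,1)$ solve $\Lambda\tau=c\sigma(1-\tau^2)$. Then $\tau\le\epsilon/10$, since $\sigma\le2^s$. Direct multiplication shows that $v'=(v,\tau w)/\sqrt{1+\tau^2}$ is an eigenvector of the last matrix, with eigenvalue $\lambda=c\sigma^2(1-\tau^2)/2$. Also
$$
v'^\dagger D'v'\le\|Dv\|^2+\Lambda^2\tau^2\le2c^2\sigma^2 .
$$
On input $v'$, Theorem \ref{main-e} with $u=\epsilon/(8c)$ and $\delta=1/10$ gives $|2\tilde\lambda/c-\sigma^2|\le(\tau^2+\epsilon/2)\sigma^2\le\epsilon\sigma^2$ with probability $9/10$. Then $\sqrt{2\tilde\lambda/c}$ is within $\epsilon\sigma$ of $\sigma$. Using the input $(v,0)$ instead changes the probability by at most $\tau$.
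\end{proof}

Eigenvectors can be filtered at a cost set by the relative gap.

\begin{corollary}
Let $A$ be Hermitian and $\kappa$-accretive, with no eigenvalue in $((1-g)\mu,(1+g)\mu)$ for given $\mu>0$ and $0<g<1$. The projector onto the eigenvalues below $\mu$ can be block-encoded with normalization $1$ and error $\epsilon$ using $O\big(\frac\kappa g\log\frac1\epsilon\log\frac1{g\epsilon}\big)$ queries.
\end{corollary}
\begin{proof}
Apply Theorem \ref{main-f}(b) to $f(z)=(z-\mu)/(z+\mu)$. The matrix $f(A)$ has no eigenvalue in $(-g/3,g/3)$, and the projector is $(I-\operatorname{sign}f(A))/2$. Use Theorem \ref{tools}(iii) with $\epsilon'=\Theta(\epsilon^2/q^2)$.
\end{proof}

\section{Lower bounds}
The query counts above are already necessary for $D=I$, so arbitrary grading costs only a constant factor in the worst case. The proofs use the standard polynomial and hybrid methods \cite{BBCMW,BBBV}. A bound of the same form as (a) is proved for fractional powers of a unitary in \cite{LWTGP}.

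\begin{theorem}\label{lower}
Consider circuits that must work for every choice of $U_H$ in Definition \ref{def}.
\begin{enumerate}
\item[(a)] Let $\kappa\ge12$, $\alpha\ge1$ and $\epsilon\le\min\{10^{-5},1/\alpha\}$. Block-encoding $\log A-\log D$ with normalization $\alpha$ and error $\epsilon$, for all $\kappa$-accretive $A$, needs $\Omega(\kappa\log(1/\epsilon))$ queries. The same holds for $f(A)$ with $f(z)=1/(1+\kappa z)$.
\item[(b)] Let $c\ge2$ and $\epsilon\le1/4$. Estimating an eigenvalue with $v^\dagger Dv\le c\lambda$ to relative error $\epsilon$, with probability $2/3$, needs $\Omega(c/\epsilon)$ queries, even if $v$ is known. The same holds for the problem of Corollary \ref{cor-svd}.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $N=1$, $D=1$, $H=\sin\theta$ and $U_H=\left(\begin{smallmatrix}\sin\theta&\cos\theta\\\cos\theta&-\sin\theta\end{smallmatrix}\right)$.

(a) The block of a $T$-query circuit is a trigonometric polynomial $P(\theta)$ of degree at most $T$, with $|P|\le1$ on $\mathbb R$. By Bernstein's inequality, $|P^{(k)}|\le T^k$. Put $\theta_0=2/\kappa$. On $J=[\theta_0,2\theta_0]$ we have $\sin\theta\ge1/\kappa$, so $|\alpha P-g|\le\epsilon$ there, where $g$ is either $g_1=\ln\sin\theta$ or $g_2=1/(1+\kappa\sin\theta)$.

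Let $k\ge2$ be even, and let $\phi=\arcsin(1/\kappa)\le\theta_0$. Partial fractions give
$$
g_1^{(k)}=-(k-1)!\sum_{j\in\mathbb Z}\frac1{(\theta-j\pi)^{k}},\qquad
g_2^{(k)}=\frac{k!}{\kappa\cos\phi}\sum_{j\in\mathbb Z}\frac{(-1)^j}{(\theta-j\pi+(-1)^j\phi)^{k+1}} .
$$
The first sum has positive terms. On $J$, the term $j=0$ of the second sum is at least $(3\theta_0)^{-k-1}\ge8$, and the others have total modulus less than $1$. In both cases $|g^{(k)}|\ge\frac{k!}{12k}(3\theta_0)^{-k}$ on $J$.

Take the $k$-th finite difference on $J$ with step $\theta_0/k$. For $g$ its modulus is at least $(3e)^{-k}/(12k)\ge41^{-k}$, by the mean value theorem and $12k\le5^k$. Comparing with $\alpha P$ gives
$$
41^{-k}\le2^k\epsilon+\alpha(\theta_0T/k)^k .
$$
Choose the largest even $k$ with $82^k\le1/(2\epsilon)$, so that $k\ge2$ and $k=\Theta(\log(1/\epsilon))$. Then $T\ge k(2\alpha)^{-1/k}/(41\theta_0)$. Finally $(2\alpha)^{1/k}=O(1)$, because $\alpha\le1/\epsilon$.

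(b) The estimate distinguishes $H=1/c$ from $H=(1+3\epsilon)/c$, and both satisfy the promise. Both values are at most $7/8$, so the two oracles differ by $O(\epsilon/c)$ in norm. After $T$ queries the final states differ by $O(T\epsilon/c)$, and this must be $\Omega(1)$. For singular values take $C=H$.
\end{proof}

\section{Conclusion}
We extended Wouk's formula to diagonal matrix nodes and placed it, together with the Poisson formula, in a linear system whose condition number does not depend on the diagonal scaling. For $\kappa$-accretive graded matrices this gives $\log A-\log D$, and all bounded holomorphic functions on the right half-plane, at a query cost nearly linear in $\kappa$. For Hermitian graded matrices, measuring the node register on a given eigenvector returns the eigenvalue to the accuracy allowed by its own condition number.

Our lower bounds concern the block-encoding model, and we do not claim that the dependence on the sparsity $d$ is optimal. We also leave open the case of a general product $C_1DC_2$ with well-conditioned outer factors, whose singular values are likewise determined to high relative accuracy by the factors.

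\begin{thebibliography}{99}
\bibitem{HHL} A. W. Harrow, A. Hassidim, S. Lloyd, Quantum algorithm for linear systems of equations, Phys. Rev. Lett. 103 (2009), 150502.
\bibitem{CKS} A. M. Childs, R. Kothari, R. D. Somma, Quantum algorithm for systems of linear equations with exponentially improved dependence on precision, SIAM J. Comput. 46 (2017), 1920--1950.
\bibitem{GSLW} A. Gily\'en, Y. Su, G. H. Low, N. Wiebe, Quantum singular value transformation and beyond, STOC 2019; full version arXiv:1806.01838.
\bibitem{TOSU} S. Takahira, A. Ohashi, T. Sogabe, T. S. Usuda, Quantum algorithm for matrix functions by Cauchy's integral formula, Quantum Inf. Comput. 20 (2020), 14--36.
\bibitem{JA} S. Jiang, D. An, Contour-integral based quantum eigenvalue transformation: analysis and applications, arXiv:2601.11959.
\bibitem{ZX} S. Zhang, H. Xiang, Quantum algorithm for matrix logarithm by integral formula, arXiv:2111.08914.
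\bibitem{Wouk} A. Wouk, Integral representation of the logarithm of matrices and operators, J. Math. Anal. Appl. 11 (1965), 131--138.
\bibitem{QEP} G. H. Low, Y. Su, Quantum eigenvalue processing, FOCS 2024; arXiv:2401.06240.
\bibitem{WLCL} Y. Wang, Y. Liang, H. Chen, J.-P. Liu, Optimal quantum eigenvalue transformation via linear combinations of Hermitian matrices, arXiv:2607.25812.
\bibitem{BD} J. Barlow, J. Demmel, Computing accurate eigensystems of scaled diagonally dominant matrices, SIAM J. Numer. Anal. 27 (1990), 762--791.
\bibitem{DV} J. Demmel, K. Veseli\'c, Jacobi's method is more accurate than QR, SIAM J. Matrix Anal. Appl. 13 (1992), 1204--1245.
\bibitem{TAWL} Y. Tong, D. An, N. Wiebe, L. Lin, Fast inversion, preconditioned quantum linear system solvers, and fast evaluation of matrix functions, arXiv:2008.13295.
\bibitem{Bag} M. Bagherimehrab et al., Fast quantum algorithm for differential equations, arXiv:2306.11802.
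\bibitem{DP} M. Deiml, D. Peterseim, Quantum realization of the finite element method, arXiv:2403.19512.
\bibitem{LS} G. H. Low, Y. Su, Quantum linear system algorithm with optimal queries to initial state preparation, arXiv:2410.18178.
\bibitem{DS} A. M. Dalzell, Y. Su, Quantum oblique eigenprojection, arXiv:2609.40254.
\bibitem{BJY} A. Belovs, S. Jeffery, D. Yolcu, Taming quantum time complexity, Quantum 8 (2024), 1444.
\bibitem{Low} G. H. Low, Multivariate quantum signal processing, arXiv:2610.01125.
\bibitem{HLP} G. H. Hardy, J. E. Littlewood, G. P\'olya, Inequalities, 2nd ed., Cambridge University Press, 1952.
\bibitem{SNF} B. Sz.-Nagy, C. Foias, Harmonic Analysis of Operators on Hilbert Space, North-Holland, 1970.
\bibitem{GR} L. Grover, T. Rudolph, Creating superpositions that correspond to efficiently integrable probability distributions, arXiv:quant-ph/0208112.
\bibitem{BHMT} G. Brassard, P. H\o yer, M. Mosca, A. Tapp, Quantum amplitude amplification and estimation, Contemp. Math. 305 (2002), 53--74.
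\bibitem{BBCMW} R. Beals, H. Buhrman, R. Cleve, M. Mosca, R. de Wolf, Quantum lower bounds by polynomials, J. ACM 48 (2001), 778--797.
\bibitem{BBBV} C. H. Bennett, E. Bernstein, G. Brassard, U. Vazirani, Strengths and weaknesses of quantum computing, SIAM J. Comput. 26 (1997), 1510--1523.
\bibitem{LWTGP} A. Y. Liu, A. Weso\l owski, J. Thompson, M. Gu, L. Pira, Optimal query complexity for fractional quantum evolution, arXiv:2610.01940.
\end{thebibliography}

\end{document}
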